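# Optimal Conditional Inference in Adaptive Experiments without Gaussian Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Andrews (2023) showed that, in a location-invariant experiment with Gaussian batch-arm means, one linear statistic from the early batches survives conditioning on the design. We solve the conditional inference problem for unknown outcome distributions and arbitrary location-invariant designs, which may be discontinuous, use individual outcomes, and update after every unit. The statistic that survives is the sum of the location scores. The optimal variance is an explicit function of the arms' Fisher informations, and the early data give no gain if one of these is infinite. A single feasible interval attains the bound at every nondegenerate distribution with four moments, uniformly over designs. We also determine when the linear procedure remains valid. With $n$ units, $T\to\infty$ batches, and non-Gaussian arms of finite information, its worst conditional error over designs based on batch-arm means has exact order $\sqrt{T/n}$.

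## 1. Introduction

An experimenter assigns up to $n$ units to $K$ arms, choosing each assignment in light of the outcomes seen so far. At some point she stops adapting, names a target $\tau=\eta^\top\mu$, where $\mu$ is the vector of arm means, and collects one last batch. We want a confidence interval for $\tau$ that is valid conditional on her choices, although we do not know the rule by which she made them.

Most methods for adaptive data address other questions. Zhang et al. (2020) and Hadad et al. (2021) give unconditional intervals for a fixed target, and Shen et al. (2026) obtain efficient ones under a stability condition on the design. Selective methods give conditional guarantees but require a known selection mechanism (Fithian et al., 2014; Freidling et al., 2024; Bakshi et al., 2026). Using the last batch alone requires no such knowledge, but discards all earlier data.

The strongest result we know for this problem is due to Chen and Andrews (2023, Theorem 3.7). They consider *location-invariant* designs, whose decisions do not change when a constant is added to all the data. If the design sees only batch-arm means and these are Gaussian, a precision-weighted sum of the early means is the only information that survives conditioning. Combining it with the last batch is optimal.

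For non-Gaussian outcomes, Chen and Andrews prove asymptotic coverage with a bounded number of large batches and almost everywhere continuous rules. For optimality they appeal to the limit experiment of Hirano and Porter (2023). The approximations of Che and Namkoong (2023) and Niu and Ren (2025) also use large batches and regular assignment rules. These conditions exclude algorithms that update after every unit. They also exclude an investigator who designs a study after inspecting the spread or the outliers of a pilot.

This paper removes the Gaussian, batching and continuity requirements. Let $N_k$ and $M_k$ count the units assigned to arm $k$ before and in the last batch. Let $\sigma_k^2$ be the variance of that arm and $I_k\in[\sigma_k^{-2},\infty]$ its Fisher information for location. Our main result is that the optimal conditional variance is

$$
v=v_0-\frac{(\eta^\top r)^2}{\sum_k I_kN_k(1+r_k)},\qquad v_0=\sum_k\frac{\eta_k^2\sigma_k^2}{M_k},\qquad r_k=\frac{N_k}{M_k}. \tag{1}
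$$

Here $v_0$ is the last-batch variance. For Gaussian arms, $I_k=\sigma_k^{-2}$ and (1) is the Chen–Andrews formula. Theorem 1 identifies the surviving statistic, Theorem 2 proves that (1) is a lower bound, and Theorem 3 attains it without knowledge of the distributions or the design.

If the design is known to use only the means of large batches, one can condition on less, and the shorter Chen–Andrews interval may be valid. Theorem 4 says when. The interval is valid for all measurable designs based on $o(n)$ batch-arm means if and only if every $I_k$ is finite. It is valid with no restriction on the number of batches if and only if every arm is Gaussian.

Several ingredients are classical. Conditioning on differences goes back to Fisher (1934) and Pitman (1939), and the special role of the Gaussian sample mean to Kagan et al. (1965). Port and Stone (1974) relate equivariant estimation to Fisher information, and Stone (1975) estimates the score adaptively. Severini (1994) and Ho and Lee (2007) study conditional inference with an unknown density. The latter prove conditional normality for nonadaptive regressions with smooth symmetric errors. Here the distributions have no shape restriction, and the score enters as a control variate for the last batch.

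Section 2 sets up the problem, and Section 3 gives the sufficiency and optimality results. Section 4 constructs the feasible procedure. Section 5 treats designs based on batch-arm means. All proofs are in the appendices.

## 2. Problem setup

The number of arms $K$ is fixed. Unit $i$ has potential outcomes $Y_i(k)\sim P_k$, independent across units. If it is assigned to arm $A_i$, we observe $Y_i=Y_i(A_i)$. Write $P=(P_1,\dots,P_K)$ and $P_kh=\int h\,dP_k$. The symbols $\operatorname{Var}_k$ and $\operatorname{Cov}_k$ refer to $P_k$, and $y$ also denotes the identity function.

**Assumption 1.** For a constant $C_0$ and all $k$, $\sigma_k^2\ge1/C_0$ and $P_ky^4\le C_0$.

In the *adaptive phase*, the experimenter repeatedly either assigns one more unit or stops. Let $\nu=\sum_kN_k$ be the length of this phase. She then chooses a unit vector $\eta$ and last-batch counts $M_k$ with $\nu+\sum_kM_k\le n$. The vector of last-batch arm means is $X$. All randomization comes from a seed $U$ that is independent of the potential outcomes.

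**Definition 1.** A design is *location-invariant* if each decision is a measurable function of $U$ and the outcomes already observed, and is unchanged when one constant is added to all those outcomes.

Examples include $\varepsilon$-greedy and flat-prior Gaussian Thompson sampling, with any batch sizes and with estimated variances. Rules based on ranks or on differences of medians also qualify. Every decision of a location-invariant design is measurable with respect to

$$
\mathcal G=\sigma\big(U,\ \nu,\ (Y_i-Y_1)_{i\le\nu}\big).
$$

### 2.1 Inference problem

Fix $\epsilon>0$. Our guarantees hold on the observable event

$$
\mathcal E=\{N_k\ge\epsilon n\text{ for all }k,\ \text{ and }M_k\ge\epsilon n\text{ whenever }\eta_k\ne0\}\in\mathcal G .
$$

Under the assumptions of Chen and Andrews (2023, Section 4), $\Pr(\mathcal E)\to1$ for small $\epsilon$. Arms outside the target may have any last-batch count.

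When all Fisher informations involved are finite, Theorems 1–3 hold on a larger event. The requirement $\min_kN_k\ge\epsilon n$ can then be replaced by

$$
\nu\ge\epsilon n\quad\text{and}\quad\min_k(N_k+M_k)\ge\epsilon n, \tag{2}
$$

so the adaptive phase need not explore. The proofs use more than (2) only when an information is infinite.

We require coverage given $\mathcal G$. This is forced if one wants coverage given the target for every design, as the following version of Lemma 2.1 of Chen and Andrews shows. Fix $P$ and a procedure that maps the record of the experiment to a set $C_n$. Let

$$
u(\mathcal A)=\sup\ \sup_{F\in\mathcal A}E\big[1_{F\cap\mathcal E}\,(1\{\tau\notin C_n\}-\alpha)\big],
$$

where the outer supremum is over location-invariant designs.

**Lemma 1.** $u(\mathcal G)\le2\,u(\sigma(\eta))$.

Limits are taken along arbitrary sequences of designs, so all results are uniform over designs. The symbols $o_p$ and $O_p$ refer to behavior on $\mathcal E$. We write $d_W(\xi,s^2\mid\mathcal G)$ and $d_K(\xi,s^2\mid\mathcal G)$ for the 1-Wasserstein and Kolmogorov distances between the conditional law of $\xi$ and $N(0,s^2)$. Finally, $z_p=\Phi^{-1}(p)$.

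## 3. Conditional inference for location-invariant designs

If $P_k$ has an absolutely continuous density $f_k$, let $\psi_k=-f_k'/f_k$ and $I_k=I(P_k)=P_k\psi_k^2$. Otherwise let $I_k=\infty$. For a vector of functions $g=(g_1,\dots,g_K)$, put $\bar g_k=g_k-P_kg_k$ and

$$
S(g)=\sum_{i\le\nu}\bar g_{A_i}(Y_i),\qquad S_*(g)=\sum_{i\text{ in last batch}}\bar g_{A_i}(Y_i).
$$

When every $I_k$ is finite, define the *leftover score* and its information by

$$
L=S(\psi),\qquad\mathcal I=\sum_kN_kI_k .
$$

Sufficiency in a nonparametric model is a statement about local perturbations. Let $\mathcal T=C_c^\infty(\mathbb R)^K$, which is dense in $\prod_kL^2(P_k)$. For $g\in\mathcal T$ and large $n$, let $P_{g,n}$ have arms $(1+\bar g_k/\sqrt n)\,dP_k$, and let $\Pr_g$ be the resulting law of the experiment. The target becomes

$$
\tau_g=\tau+\dot\tau_g/\sqrt n,\qquad\dot\tau_g=\sum_k\eta_k\operatorname{Cov}_k(g_k,y).
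$$

Let $\Lambda_g=d\Pr_g/d\Pr$. The likelihood ratio between the conditional laws given $\mathcal G$ is $\Lambda_g^c=\Lambda_g/E[\Lambda_g\mid\mathcal G]$. Put $\lambda(g)=\sum_kN_kP_kg_k'$ and

$$
V_g=\frac1{\sqrt n}\Big\{\frac{\lambda(g)}{\mathcal I}L+S_*(g)\Big\},\qquad s_g^2=\frac1n\Big\{\frac{\lambda(g)^2}{\mathcal I}+\sum_kM_k\operatorname{Var}_kg_k\Big\}. \tag{3}
$$

If some $I_k$ is infinite, delete the first term in each pair of braces.

**Theorem 1.** *Fix $P$ satisfying Assumption 1 and any sequence of location-invariant designs.*

*(i) If every $I_k$ is finite, then $L$ is independent of the last batch given $\mathcal G$, and $d_W(L,\mathcal I\mid\mathcal G)=o_p(\sqrt n)$. For Gaussian arms this distance is zero for every $n$.*

*(ii) Whether or not the informations are finite, for every $g\in\mathcal T$,*

$$
\log\Lambda_g^c=V_g-s_g^2/2+o_p(1),\qquad d_W(V_g,s_g^2\mid\mathcal G)=o_p(1).
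$$

Thus, to first order, the adaptive phase enters the conditional likelihood through the single number $L$, in every direction $g$. If some information is infinite, it contributes nothing beyond $\mathcal G$. For Gaussian arms, $L=\sum_{i\le\nu}(Y_i-\mu_{A_i})/\sigma_{A_i}^2$ is the Chen–Andrews statistic, centered and rescaled.

### 3.1 The optimal variance

The score has mean zero both in the adaptive phase and in the last batch, so comparing the two gives a control variate. Let $rg=(r_kg_k)_k$ and

$$
D(g)=S(g)-S_*(rg)=\sum_{i\le\nu}g_{A_i}(Y_i)-\sum_{i\text{ in last batch}}r_{A_i}g_{A_i}(Y_i).
$$

The centering constants cancel in the second expression. Define

$$
B=\sum_kI_kN_k(1+r_k),\qquad\beta=\eta^\top r/B,\qquad v=v_0-\beta\,\eta^\top r. \tag{4}
$$

Sums involving $\eta_k$ run over $\eta_k\ne0$. If some $I_k=\infty$ or some $M_k=0$, we set $B=\infty$ and read every term containing $\beta$ as zero. Theorem 1 suggests the estimator $\eta^\top X+\beta D(\psi)$, with variance $v$. No conditionally valid procedure does better.

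**Theorem 2.** *Fix $P$ satisfying Assumption 1 and any sequence of location-invariant designs. The procedures below may depend on $P$ and on the designs.*

*(i) Suppose lower bounds $\ell_n$ satisfy $\Pr_g(\ell_n>\tau_g\mid\mathcal G)\le\alpha+o_p(1)$ for each $g\in\mathcal T$. Then for every $t>0$,*

$$
\Pr(\ell_n>\tau-t\sqrt v\mid\mathcal G)\le\Phi(t-z_{1-\alpha})+o_p(1).
$$

*(ii) Suppose intervals $C_n$ satisfy $\Pr_g(\tau_g\notin C_n\mid\mathcal G)\le\alpha+o_p(1)$ for each $g\in\mathcal T$. Suppose also that $\Pr(\mathcal E)\not\to0$ and that $\Pr(\mathcal E,\ \operatorname{length}(C_n)>2x\sqrt v)\to0$ for some $x>0$. Then $x\ge z_{1-\alpha/2}$.*

Upper confidence bounds obey the mirror image of (i).

### 3.2 Gain over the last batch

We have $\sigma_k^2I_k\ge1$, with equality only for Gaussian arms. For given variances, the Gaussian model is therefore the most favorable case. If the arms have a common shape, the gain $v_0-v$ is the Gaussian gain multiplied by $1/(\sigma^2I)$.

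| Shape | Fraction of the Gaussian gain |
|---|---|
| Gaussian | $1$ |
| Logistic | $9/\pi^2$ |
| Student $t_5$ | $4/5$ |
| Laplace | $1/2$ |
| Uniform, exponential, or discrete | $0$ |

## 4. Uniform asymptotics for a feasible procedure

We estimate the score by penalized score matching (Cox, 1985; Hyvärinen, 2005; Sriperumbudur et al., 2017). Let $\mathbb H$ consist of the functions $g(y)=ay+h(y)$ with $h$ in the Sobolev space $W^{2,2}(\mathbb R)$. Put $|g|_*^2=\int(h^2+2h'^2+h''^2)$.

Let $\hat P_k$ be the empirical law of all outcomes from arm $k$, with variance $\hat\sigma_k^2$. Let $\hat\psi_k$ and $\hat I_k$ be the maximizer and the maximum over $\mathbb H$ of

$$
2\hat P_kg'-\operatorname{Var}_{\hat P_k}(g)-\rho_n|g|_*^2. \tag{5}
$$

By the representer theorem, computing them requires solving one finite linear system. Substitute $\hat I_k$ and $\hat\sigma_k^2$ in (4) to obtain $\hat\beta$ and $\hat v$, and set

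$$
\hat\tau=\eta^\top X+\hat\beta D(\hat\psi),\qquad\mathrm{CS}_n=\hat\tau\pm z_{1-\alpha/2}\sqrt{\hat v}.
$$

The definitions may be completed arbitrarily when some $\hat\sigma_k=0$. The interval is never longer than the last-batch interval with the same variance estimates. The linear part of $g$ is unpenalized, so $\rho_n=\infty$ gives the Chen–Andrews interval.

**Assumption 2.** The class $\mathcal P$ is weakly compact, its members satisfy Assumption 1, and each map $P\mapsto1/I(P_k)$ is weakly continuous on $\mathcal P$.

Every single law satisfying Assumption 1 forms such a class, whether or not it has a density. Subject to Assumption 1, so does a location-scale family of fixed shape, and so does the set of all integer-valued laws.

**Theorem 3.** *Let Assumption 2 hold, $\rho_n\to0$ and $n\rho_n^4\to\infty$. Uniformly over $P\in\mathcal P$ and all location-invariant designs, $\hat v/v=1+o_p(1)$ and*

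$$
E\Big[1_{\mathcal E}\sup_x\Big|\Pr\Big(\frac{\hat\tau-\tau}{\sqrt{\hat v}}\le x\ \Big|\ \mathcal G\Big)-\Phi(x)\Big|\Big]\to0 .
$$

*At every $P$ satisfying Assumption 1, the bound $\hat\tau-z_{1-\alpha}\sqrt{\hat v}$ and the interval $\mathrm{CS}_n$ meet the coverage conditions of Theorem 2 and attain its bounds.*

In particular, $|\Pr(\tau\in\mathrm{CS}_n\mid F)-(1-\alpha)|\Pr(F)\to0$ uniformly over all events $F\in\mathcal G$ contained in $\mathcal E$.

Assumption 2 asks for more than moment bounds. Some such restriction is needed by any procedure that improves on the last batch.

**Proposition 1.** *Fix a sequence of location-invariant designs. Suppose $E[1_{\mathcal E}(\Pr(\ell_n>\tau\mid\mathcal G)-\alpha)_+]\to0$ uniformly over all laws satisfying Assumption 1. Let $P$ have atomless arms and satisfy Assumption 1 with strict inequalities. Then the conclusion of Theorem 2(i) holds at $P$ with $v_0$ in place of $v$.*

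## 5. Designs that use only batch-arm means

A *batch-mean design* assigns units in batches, whose sizes may depend on the data. Its decisions are measurable location-invariant functions of $U$ and the means of the nonempty batch-arm cells observed so far. Let $\mathcal H\subset\mathcal G$ be generated by $U$, the number of such cells in the adaptive phase, and the differences between their means.

Let $Z^\circ$ be the Chen–Andrews pivot with known variances. Explicitly, let $\beta^\circ$ and $v^\circ$ be given by (4) with $\sigma_k^{-2}$ in place of $I_k$. Then

$$
Z^\circ=\frac{\eta^\top X+\beta^\circ D(g^\circ)-\tau}{\sqrt{v^\circ}},\qquad g_k^\circ(y)=\frac y{\sigma_k^2}.
$$

Define $e_n(T)$ as the supremum of $E[1_{\mathcal E}\,d_K(Z^\circ,1\mid\mathcal H)]$ over batch-mean designs with at most $T$ batches. It is zero for Gaussian arms.

Say that the linear interval *breaks down with $T_n$ batches* if some sequence of such designs has the following property. For every $\delta>0$ there are events $F_n\in\mathcal H$, contained in $\mathcal E$, with

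$$
\liminf\Pr(F_n)>0,\qquad\limsup\Pr(|Z^\circ|\le z_{1-\alpha/2}\mid F_n)<\delta .
$$

**Theorem 4.** *Fix $P$ satisfying Assumption 1, and let $\epsilon<1/(3K)$.*

*(i) If every $I_k$ is finite, then $e_n(T)\le C\sqrt{T/n}$ for all $n$ and $T$, where $C$ depends only on $P$ and $\epsilon$.*

*(ii) If in addition some arm is not Gaussian, then $\liminf e_n(T_n)/\sqrt{T_n/n}>0$ whenever $T_n\to\infty$ and $T_n\le n$. The linear interval breaks down with $\lfloor\gamma n\rfloor$ batches for every $\gamma\in(0,1]$.*

*(iii) If some $I_k$ is infinite, the linear interval breaks down with $T_n$ batches for some $T_n=o(n)$.*

Estimating the variances changes $Z^\circ$ by $o_p(1)$. The conclusions about asymptotic validity and breakdown therefore also apply to the feasible linear interval.

## 6. Conclusion

Location invariance leaves at most one usable statistic from the adaptive phase, whatever the outcome distributions and however often the design updates. Its value is determined by Fisher information and can be realized without knowing the densities. The optimality results are first-order. We have not studied the finite-sample choice of $\rho_n$.

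## Appendix A. Proofs for Sections 2 and 3

The auxiliary lemmas are in Appendix D and do not rely on the theorems. We work on $\mathcal E$. The constants $c,C>0$ do not depend on $n$ or the design, and $Z$ denotes an independent standard normal variable.

Assignments are predictable. Hence, if $\xi$ takes values in a separable Hilbert space and $P_k\xi=0$, orthogonality of martingale differences gives

$$
E\Big\|\sum_{i\le\nu,\,A_i=k}\xi(Y_i)\Big\|^2\le nP_k\|\xi\|^2. \tag{6}
$$

The same bound holds for the last batch. Given $\mathcal G$, the last-batch outcomes are independent of each other and of the adaptive phase.

The conditional expectation of a bounded $o_p(1)$ variable is $o_p(1)$. We may therefore use Slutsky's lemma conditionally.

### A.1 Proof of Lemma 1

Let $H$ be a Borel set of unit vectors containing exactly one member of each pair $\pm\eta$. For $F\in\mathcal G$, let $F_1=F\cap\{\eta\in H\}$. Modify the design off $F_1$ by choosing the sign of the target so that it lies in $-H$.

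The new design is location-invariant. It has the same event $\mathcal E$ and the same record on $F_1$, and $F_1$ is exactly the event that its target lies in $H$. So $F_1$ contributes at most $u(\sigma(\eta))$. The same argument applies to $F\setminus F_1$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Conditional independence was noted above. Fix $\delta>0$ and choose $h\in\mathcal T$ with $\operatorname{Var}_k(h_k-\psi_k)\le\delta^2$ for all $k$. By (6) and Lemma 2,

$$
E|S(h)-L|\le C\delta\sqrt n,\qquad|\lambda(h)-\mathcal I|\le C\delta n. \tag{7}
$$

Apply Lemma 3 with groups of size one, $G=S(h)$, $\dot G=\lambda(h)+S(h')$ and $s^2=\mathcal I\ge cn$. Together with (6) and (7), it gives

$$
E[1_{\mathcal E}\,d_W(L,\mathcal I\mid\mathcal G)]\le C\delta\sqrt n+C_h ,
$$

where $C_h$ depends on $h$ but not on $n$. Let $n\to\infty$ and then $\delta\to0$. For Gaussian arms, take $G=L$ in Lemma 3. Then $\dot G=\mathcal I$ and the bound is zero.

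**Part (ii).** *Step 1: normality.* Given $\mathcal G$, the variable $S_*(g)/\sqrt n$ is a sum of independent centered terms bounded by $C/\sqrt n$. Let $w^2$ be its conditional variance. Its third absolute moments sum to at most $Cw^2/\sqrt n$. The Wasserstein form of the Berry–Esseen theorem therefore puts it within $C/\sqrt n$ of $N(0,w^2)$.

In the finite-information case, $\lambda(g)/\mathcal I$ is bounded and part (i) handles the other term of $V_g$. Thus $d_W(V_g,s_g^2\mid\mathcal G)=o_p(1)$ in both cases. Also $s_g\le C$.

*Step 2: reduction to $L$.* Let $\theta=\nu^{-1}\sum_{i\le\nu}(Y_i-\mu_{A_i})$, which is $O_p(n^{-1/2})$ by (6). Each $Y_i-\theta$ is $\mathcal G$-measurable. For fixed $h\in\mathcal T$, Taylor's theorem gives

$$
S(h)-\sum_{i\le\nu}\bar h_{A_i}(Y_i-\theta)=\theta\{\lambda(h)+S(h')\}+O(n\theta^2)=\theta\lambda(h)+O_p(1).
$$

Apply this to both $g$ and $h$. If $\lambda(h)\ge cn$, it follows that

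$$
S(g)=\frac{\lambda(g)}{\lambda(h)}S(h)+(\mathcal G\text{-measurable})+O_p(1). \tag{8}
$$

If all informations are finite, take $h$ as in (7) with $\delta$ small. The first term on the right of (8) is then within $C\delta\sqrt n$ of $\lambda(g)L/\mathcal I$ in $L^1$.

If $I_k=\infty$, Lemma 2 supplies $h_k\in C_c^\infty$ with $P_kh_k'=1$ and $\operatorname{Var}_kh_k\le\delta^2$. Set the other coordinates of $h$ to zero. Then $\lambda(h)=N_k\ge\epsilon n$, and the first term on the right of (8) has $L^1$ norm at most $C\delta\sqrt n$.

Letting $\delta\to0$ slowly gives, in both cases,

$$
n^{-1/2}\{S(g)+S_*(g)\}=V_g+(\mathcal G\text{-measurable})+o_p(1).
$$

*Step 3: normalization.* The likelihood ratio is $\Lambda_g=\prod_i(1+\bar g_{A_i}(Y_i)/\sqrt n)$, with the product over all observed units. Successive conditioning gives $E\Lambda_g^2\le(1+C/n)^n\le e^C$. Taylor's theorem and (6) give

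$$
\log\Lambda_g=\frac{S(g)+S_*(g)}{\sqrt n}-\frac1{2n}\sum_k(N_k+M_k)\operatorname{Var}_kg_k+o_p(1).
$$

In particular, $\log\Lambda_g=O_p(1)$. These two bounds show that $o_p(1)$ has the same meaning under $\Pr$ and $\Pr_g$.

By Step 2, $\log\Lambda_g=W+V_g+o_p(1)$ for a $\mathcal G$-measurable $W$, which must be $O_p(1)$. For fixed $b$, the function $e^x\wedge b$ is bounded and Lipschitz. Step 1 therefore yields

$$
E[\Lambda_g\wedge b\mid\mathcal G]=E[e^{W+s_gZ}\wedge b\mid\mathcal G]+o_p(1).
$$

Let $b\to\infty$, using $E(\Lambda_g-b)_+\le C/b$, tightness of $W$, and $s_g\le C$. We obtain $E[\Lambda_g\mid\mathcal G]=e^{W+s_g^2/2}+o_p(1)$. Since $W=O_p(1)$, we may take logarithms and subtract. ∎

### A.3 Proof of Theorem 2

*Step 1: least favorable directions.* Fix $0<t<t'$. We claim that there is a finite subset of $\mathcal T$, independent of $n$, such that at every point of $\mathcal E$ one of its members satisfies

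$$
\dot\tau_g<-t\sqrt{nv},\qquad s_g<t'. \tag{9}
$$

The configuration $(N/n,M/n,\eta)$ lies in the compact set defined by the constraints in $\mathcal E$. The quantities $nv$, $s_g$ and $\dot\tau_g$ are continuous functions on this set that do not depend on $n$. Continuity of $nv$ includes points with $M_j=0$, because $B/n\to\infty$ at such points. Also $nv\ge c$ by Lemma 4. By compactness, it suffices to achieve (9) at each configuration separately.

In the finite-information case, Lemma 2 gives $\lambda(g)=\sum_kN_k\operatorname{Cov}_k(g_k,\psi_k)$. So in both cases $s_g$ and $\dot\tau_g$ extend continuously to $g\in\prod_kL^2(P_k)$. We now find $g$ in this space with $\dot\tau_g=s_g^2=nv$.

If $B<\infty$, take $g_k=n(\eta_ky/M_k-\beta r_k\psi_k)$. Since $\operatorname{Cov}_k(\psi_k,y)=1$,

$$
\dot\tau_g=n(v_0-\beta\eta^\top r)=nv,\qquad\lambda(g)=n\Big(\eta^\top r-\beta\sum_kN_kr_kI_k\Big)=n\beta\mathcal I,
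$$

$$
s_g^2=n\Big(\beta^2\mathcal I+v_0-2\beta\eta^\top r+\beta^2\sum_kN_kr_kI_k\Big)=nv .
$$

If $B=\infty$, take $g_k=n\eta_ky/M_k$ on the support of $\eta$ and zero elsewhere. This suffices when some information is infinite. Otherwise some arm $j$ has $M_j=0$, and hence $\eta_j=0$ and $N_j\ge\epsilon n$. In that case let $g_j$ be the multiple of $y$ that makes $\lambda(g)=0$.

Multiply $g$ by $-(t+t')/(2\sqrt{nv})$ and approximate it by an element of $\mathcal T$. This proves the claim.

Partition $\mathcal E$ into finitely many $\mathcal G$-measurable pieces, on each of which one fixed $g$ satisfies (9). We argue on one piece.

*Step 2: part (i).* Let $F=\{\ell_n>\tau-t\sqrt v\}$. By (9), $F$ implies $\ell_n>\tau_g$, so $\Pr_g(F\mid\mathcal G)\le\alpha+o_p(1)$. For $b>0$ we have $1_F\le b\Lambda_g^c1_F+(1-b\Lambda_g^c)_+$. Theorem 1 gives

$$
\Pr(F\mid\mathcal G)\le b\alpha+E\big[(1-be^{s_gZ-s_g^2/2})_+\mid\mathcal G\big]+o_p(1).
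$$

By Jensen's inequality, the expectation does not decrease when $s_g$ is replaced by $t'$. With $b=\exp(t'z_{1-\alpha}-t'^2/2)$, it then equals $\Phi(t'-z_{1-\alpha})-b\alpha$. Combine the pieces and let $t'\downarrow t$.

*Step 3: part (ii).* Take $t=2x$ and an integer $m\ge2$. The targets $\tau_{lg}$, $l=1,\dots,m$, are more than $2x\sqrt v$ apart. So $C_n$ contains at most one of them, except on an event that is negligible under every $\Pr_{lg}$. Summing the coverage conditions gives

$$
m(1-\alpha)\le E\big[\max_l\Lambda_{lg}^c\mid\mathcal G\big]+o_p(1)\le m-\sum_{l=2}^mE\big[\Lambda_{lg}^c\wedge\Lambda_{(l-1)g}^c\mid\mathcal G\big]+o_p(1).
$$

We have $V_{lg}=lV_g$ and $s_{lg}=ls_g$. Truncate each minimum at a constant, apply Theorem 1, and let the constant grow. Each expectation in the sum is then at least $2\Phi(-s_g/2)-o_p(1)$, and $s_g<t'$.

Since $\Pr(\mathcal E)\not\to0$, we conclude that $m(1-\alpha)\le m-2(m-1)\Phi(-t'/2)$. Letting $m\to\infty$ and $t'\downarrow2x$ gives $2\Phi(-x)\le\alpha$. ∎

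## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

By compactness, it suffices to treat an arbitrary sequence of designs and a sequence of laws $P=P^{(n)}$ converging weakly to some $P^\infty\in\mathcal P$. Write $\rho=\rho_n\le1$.

*Step 1: the population problem.* Give $\mathbb H$ the Hilbert norm $\|g\|^2=a^2+|g|_*^2$. The Sobolev inequality bounds $\|h\|_\infty$ and $\|h'\|_\infty$ by $|g|_*$. Hence $g(y)=\langle g,\kappa_y\rangle$ and $g'(y)=\langle g,\dot\kappa_y\rangle$ for elements with $\|\kappa_y\|\le1+|y|$ and $\|\dot\kappa_y\|\le2$.

Define $b_k\in\mathbb H$ and the self-adjoint operator $\Gamma_k$ by

$$
\langle b_k,g\rangle=P_kg',\qquad\langle g,\Gamma_kg\rangle=\operatorname{Var}_kg+\rho|g|_*^2 .
$$

Since $|a|\sigma_k\le(\operatorname{Var}_kg)^{1/2}+|g|_*$, we have $\Gamma_k\succeq c\rho$. The population version of (5) thus has maximizer $g_k=\Gamma_k^{-1}b_k$, with $\|g_k\|\le C/\rho$. Its maximum is $J_k=\langle b_k,g_k\rangle$.

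The first-order conditions in the directions $y$ and $g_k$, and the trial function $y/\sigma_k^2$, give

$$
\operatorname{Cov}_k(g_k,y)=1,\qquad\operatorname{Var}_kg_k\le J_k=P_kg_k',\qquad J_k\ge\sigma_k^{-2}. \tag{10}
$$

When $I_k<\infty$, Lemma 2 gives

$$
I_k-J_k=\operatorname{Var}_k(g_k-\psi_k)+\rho|g_k|_*^2. \tag{11}
$$

So $J_k\le I_k$ in all cases.

Using a fixed $h\in C_c^\infty$ as a trial function shows that $\liminf J_k\ge2P_k^\infty h'-\operatorname{Var}_{P_k^\infty}h$. By Lemma 2, $\liminf J_k\ge I(P_k^\infty)$. Assumption 2 now implies

$$
\lim J_k=\lim I_k=I(P_k^\infty)\in(0,\infty]. \tag{12}
$$

*Step 2: estimation error.* Apply (6) to the centered versions of $\kappa_y$, $\dot\kappa_y$ and $\kappa_y\otimes\kappa_y$. For the last, use the Hilbert–Schmidt norm and the fourth-moment bound. Since $N_k+M_k\ge\epsilon n$, the empirical counterparts of $b_k$ and $\Gamma_k$ satisfy

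$$
\|\hat b_k-b_k\|+\|\hat\Gamma_k-\Gamma_k\|+|\hat\sigma_k^2-\sigma_k^2|=O_p(n^{-1/2}).
$$

Thus $\|\hat\Gamma_k^{-1}\|=O_p(1/\rho)$. From $\hat\psi_k-g_k=\hat\Gamma_k^{-1}\{\hat b_k-b_k-(\hat\Gamma_k-\Gamma_k)g_k\}$ and $\hat I_k=\langle\hat b_k,\hat\psi_k\rangle$, we obtain

$$
\|\hat\psi_k-g_k\|+|\hat I_k-J_k|=O_p(n^{-1/2}\rho^{-2})=o_p(1).
$$

Let $\tilde B,\tilde\beta,\tilde v$ be given by (4) with $J_k$ in place of $I_k$. By Lemma 4, $\hat\beta=\tilde\beta(1+o_p(1))$ and $\hat v=\tilde v(1+o_p(1))$.

On the event that some $M_k=0$, the correction vanishes and the Berry–Esseen theorem proves the claim. From now on we work on its complement.

By (6) applied to $\kappa_y$, the suprema of $|S(h)|$ and $|S_*(h)|$ over $\max_k\|h_k\|\le1$ are $O_p(\sqrt n)$. Lemma 4 bounds $|\tilde\beta|$ and $|\tilde\beta|r_k$ by $C/n$. Therefore $\tilde\beta D(\hat\psi-g)=o_p(n^{-1/2})$.

Next, $n\max_kJ_k\le C\tilde B$. If the limits in (12) are finite, this follows from $\nu\ge\epsilon n$. Otherwise it follows from $\min_kN_k\ge\epsilon n$.

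Hence $S(g)=O_p(\tilde B^{1/2})$ by (6) and (10). The conditional variance of $S_*(rg)$ is at most $\tilde B$. Since $|\eta^\top r|\le1/\epsilon$ and $\tilde B\ge cn$,

$$
\tilde\beta D(g)=O_p(\tilde B^{-1/2}),\qquad\hat\tau=\eta^\top X+\tilde\beta D(g)+o_p(n^{-1/2}). \tag{13}
$$

*Step 3: some limit in (12) is infinite.* Here $\tilde B/n\ge\epsilon\max_kJ_k\to\infty$. By (13), $\hat\tau=\eta^\top X+o_p(n^{-1/2})$. Also $\tilde v\le v\le v_0\le\tilde v+o(1/n)$. The Berry–Esseen theorem for the last batch completes this case.

*Step 4: all limits in (12) are finite.* By (11) and (12), $\operatorname{Var}_k(g_k-\psi_k)\to0$, and hence $J_k-\operatorname{Var}_kg_k\to0$.

Apply Lemma 3 with $G=S(g)$ and $s^2=\sum_kN_kJ_k\ge cn$. By (10), $\dot G-s^2=S(g')$. Using (6),

$$
E[1_{\mathcal E}\,d_W(S(g),s^2\mid\mathcal G)]\le C\sqrt{n\max_k(I_k-J_k)}+C/\rho=o(\sqrt n).
$$

Moreover, $P_k|\bar g_k|^3\le(P_k\bar g_k^2\,P_k\bar g_k^4)^{1/2}\le C\rho^{-2}=o(\sqrt n)$. Lemma 5 therefore applies with an $o_p(1)$ bound, and its variance $v'$ is $\tilde v+o(1/n)$. By (12), $\tilde v/v\to1$. Together with (13), this proves the first assertion.

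*Step 5: attainment.* Fix $P$ and $g\in\mathcal T$. If $I_k<\infty$, arm $k$ of $P_{g,n}$ has score $\psi_k-g_k'/(\sqrt n+\bar g_k)$, so its information tends to $I_k$. If $I_k=\infty$, its information tends to infinity by the variational formula in Lemma 2.

Thus $\{P\}\cup\{P_{g,n}:n\ge n_0\}$ satisfies Assumption 2 for a suitable $n_0$ and a larger $C_0$. The first assertion gives the coverage conditions of Theorem 2. It also gives equality in Theorem 2(i), and shows that $\mathrm{CS}_n$ has length $2z_{1-\alpha/2}\sqrt v\,(1+o_p(1))$. ∎

### B.2 Proof of Proposition 1

Fix $g\in\mathcal T$. For each $k$, independently, let $Q_k$ be the empirical law of $n^3$ independent draws from arm $k$ of $P_{g,n}$. With probability tending to one, $Q$ satisfies Assumption 1 and its mean vector is within $1/n$ of that of $P_{g,n}$. The first fact is the weak law of large numbers under uniform integrability, and the second is Chebyshev's inequality.

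Almost surely, different ordered pairs of distinct atoms have different differences. Under $Q$, the difference $Y_2-Y_1$ therefore determines $Y_1$ unless $Y_1=Y_2$, which has probability at most $n^{-3}$. Outside that event, $\mathcal G$ determines $\mathcal F=\sigma(U,\nu,Y_1,\dots,Y_\nu)$.

For such $Q$, the hypothesis gives, uniformly over $F\in\mathcal F$ contained in $\mathcal E$,

$$
\Pr\nolimits_Q(F,\ \ell_n-1/n>\tau_g)\le\alpha\Pr\nolimits_Q(F)+o(1).
$$

Now average over $Q$. The probability that some atom is sampled twice is $O(1/n)$, so the averaged law is within $O(1/n)$ of $\Pr_g$ in total variation. It follows that

$$
\Pr\nolimits_g(\ell_n-1/n>\tau_g\mid\mathcal F)\le\alpha+o_p(1).
$$

Given $\mathcal F$, the likelihood ratio involves only the last batch. By Taylor's theorem, it has the expansion in Theorem 1(ii) with the first terms of (3) deleted. Steps 1 and 2 of Appendix A.3, in the infinite-information case, thus apply to $\ell_n-1/n$ with $\mathcal F$ and $v_0$. The shift $1/n$ is absorbed by an arbitrarily small increase in $t$. Finally, take conditional expectations given $\mathcal G$. ∎

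## Appendix C. Proof of Theorem 4

Let $G=S(g^\circ)$ and $s^2=\sum_kN_k/\sigma_k^2$. Regard the nonempty batch-arm cells of the adaptive phase as the groups of Lemma 3. Then $\dot G=s^2$ exactly.

**Part (i).** We use Theorem 1.1 of Bobkov, Chistyakov and Götze (2014), in the case of four moments. It implies that if a law has finite fourth moment and finite Fisher information, then the standardized sum of $b$ independent draws has Fisher information at most $1+C/b$.

Let $\bar Y$ be the mean of $b$ draws from arm $k$, with score $\psi_{k,b}$ and information $I_{k,b}$. By Lemma 2 and rescaling,

$$
E\Big(\psi_{k,b}(\bar Y)-\frac{b(\bar Y-\mu_k)}{\sigma_k^2}\Big)^2=I_{k,b}-\frac b{\sigma_k^2}\le C. \tag{14}
$$

The variable $L_{\mathcal H}-G$ is a sum of at most $KT$ martingale differences of this form, so $E|L_{\mathcal H}-G|\le C\sqrt T$. Lemma 3 gives $E[1_{\mathcal E}\,d_W(G,s^2\mid\mathcal H)]\le C\sqrt T$. Now apply Lemma 5 with $J_k=\sigma_k^{-2}$ and $g=g^\circ$, for which $v'=v^\circ$.

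**A design for the lower bounds.** Let arm 1 be the non-Gaussian arm in (ii), or the arm with infinite information in (iii). Assign $\lfloor n/(3K)\rfloor$ units to every arm in the first batch and again in the last batch. In between, run $m\le n/3$ batches, each consisting of one unit from arm 1. Let $\sum'$ denote summation over these $m$ units, and let the target be $\mu_1$.

For large $n$, $\mathcal E$ holds surely. We have $Z^\circ=aG+R$, where $a=\beta^\circ/\sqrt{v^\circ}\asymp n^{-1/2}$ is deterministic. The term $R$ depends only on the last batch and has variance $1-a^2s^2$. Put $\theta=G/s^2=O_p(n^{-1/2})$. For each of the $m$ units, $Y_i-\theta$ is $\mathcal H$-measurable.

**Part (ii).** There is an $h\in C_c^\infty$ with $P_1h'=0$ and $\operatorname{Cov}_1(h,y)\ne0$. Otherwise the nonzero functional $\operatorname{Cov}_1(\cdot,y)$ would be a multiple of $\operatorname{Cov}_1(\cdot,\psi_1)$ on $C_c^\infty$. Then $\psi_1$ would be affine and $P_1$ Gaussian.

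Take $m=\min(T_n-2,\lfloor n/3\rfloor)\asymp T_n$ and $\bar h=h-P_1h$. Define the $\mathcal H$-measurable variable

$$
\zeta=m^{-1/2}{\sum}'\bar h(Y_i-\theta)=m^{-1/2}{\sum}'\bar h(Y_i)+o_p(1),
$$

where the expansion uses $P_1h'=0$.

Replace $R$ by an independent normal variable with the same variance, and call the resulting statistic $Z^*$. By the Berry–Esseen theorem, this changes the conditional Kolmogorov distance by at most $C/\sqrt n$.

Let $\phi(z)=e^{-z^2/2}$. Identity (16) below, and Gaussian integration by parts in the new normal variable, give

$$
E[Z^*\phi(Z^*)-\phi'(Z^*)\mid\mathcal H]=a\,E[(G-L_{\mathcal H})\phi(Z^*)\mid\mathcal H].
$$

The function $z\phi(z)-\phi'(z)$ has bounded variation and standard normal mean zero. The left side is therefore at most $C\,d_K(Z^*,1\mid\mathcal H)$ in absolute value.

Put $\omega=m^{-1/2}(G-L_{\mathcal H})$. Multiplying by $\tanh\zeta$ and taking expectations yields

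$$
e_n(T_n)\ge c\sqrt{m/n}\,\big|E[\omega\,\phi(Z^*)\tanh\zeta]\big|-C/\sqrt n. \tag{15}
$$

By (14), $\omega$ is bounded in $L^2$, and the first batch contributes $o_p(1)$ to it. Thus $\omega=m^{-1/2}\sum'q(Y_i)+o_p(1)$, where $q(y)=(y-\mu_1)/\sigma_1^2-\psi_1(y)$.

Every subsequence has a further subsequence along which $m/n$ converges. Along it, $(\omega,\zeta,Z^*)$ converges to a centered Gaussian vector $(\omega_\infty,\zeta_\infty,Z_\infty)$. Lemma 2 gives $\operatorname{Cov}_1(q,y)=0$ and $\operatorname{Cov}_1(q,h)=\operatorname{Cov}_1(h,y)/\sigma_1^2\ne0$. So $\omega_\infty$ is uncorrelated with $Z_\infty$ and correlated with $\zeta_\infty$.

Uniform integrability and Gaussian integration by parts now give

$$
E[\omega\,\phi(Z^*)\tanh\zeta]\to\operatorname{Cov}_1(q,h)\,E[\phi(Z_\infty)\tanh'(\zeta_\infty)]\ne0 .
$$

Since $m\to\infty$, (15) proves the rate.

If $T_n=\lfloor\gamma n\rfloor$, then $(\zeta,Z^\circ)$ has a Gaussian limit with covariance $\lim a\sqrt m\,\operatorname{Cov}_1(h,y)/\sigma_1^2\ne0$. For a correlated Gaussian pair, $\Pr(|Z_\infty|\le z_{1-\alpha/2}\mid\zeta_\infty>x)\to0$ as $x\to\infty$. The events $F_n=\{\zeta>x\}$, with $x$ large and fixed, establish breakdown.

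**Part (iii).** For each integer $j\ge3$, Lemma 2 supplies $h_j\in C_c^\infty$ with $P_1h_j'=1$ and $\operatorname{Var}_1h_j\le j^{-2}$. Take $m=\lfloor n/j\rfloor$. For fixed $j$, the $\mathcal H$-measurable variable $\hat\theta=-m^{-1}\sum'\bar h_j(Y_i-\theta)$ satisfies

$$
\sqrt n(\hat\theta-\theta)=-\frac{\sqrt n}m{\sum}'\bar h_j(Y_i)+o_p(1).
$$

The leading term has variance at most $(1+o(1))/j$. If $j=j_n\to\infty$ slowly enough, then $\sqrt n(\hat\theta-\theta)=o_p(1)$ and $T_n=m+2=o(n)$.

The $\mathcal H$-measurable variable $\zeta=as^2\hat\theta$ then equals $aG+o_p(1)$. So $(\zeta,Z^\circ)$ has a Gaussian limit with covariance $\lim a^2s^2>0$. Conclude as in (ii). ∎

## Appendix D. Auxiliary lemmas

The first lemma is standard. Its variational formula is due to Huber (1981, Theorem 4.2).

**Lemma 2.** *Let $Q$ have variance $\sigma^2\in(0,\infty)$.*

*(a) If $I(Q)<\infty$, its score satisfies $Q(\psi h)=Qh'$ for every Lipschitz $h$. In particular, $Q\psi=0$, $\operatorname{Cov}_Q(\psi,y)=1$ and $I(Q)\ge\sigma^{-2}$.*

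*(b) In all cases, $I(Q)=\sup_{h\in C_c^\infty}\{2Qh'-\operatorname{Var}_Qh\}$. If $I(Q)=\infty$, there are $h\in C_c^\infty$ with $Qh'=1$ and arbitrarily small variance.*

*Proof.* (a) Let $f$ be the density. Both $hf$ and its derivative are integrable, so the derivative integrates to zero. The last inequality is Cauchy–Schwarz.

(b) If $I(Q)<\infty$, the objective equals $I(Q)-\operatorname{Var}_Q(h-\psi)$, and $C_c^\infty$ is dense in $L^2(Q)$.

Conversely, suppose the supremum is finite. Scaling $h$ shows that $h\mapsto Qh'$ is bounded on $L^2(Q)$, so it is represented by some $\psi\in L^2(Q)$. The distributional derivative of $Q$ is then the finite measure $-\psi\,dQ$. Hence $Q$ has a density $f$, this density is absolutely continuous with $f'=-\psi f$, and $I(Q)<\infty$.

For the last claim, take $h$ with a large objective value and divide it by $Qh'$. ∎

The next lemma combines the conditional density of Fisher and Pitman with the known link between Stein's method and scores (see Ley and Swan, 2011).

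Suppose the adaptive phase reveals the means $\bar Y_1,\dots,\bar Y_d$ of successive groups of fresh outcomes, each group from one arm. The arm and size of each group, and the decision to stop, are location-invariant functions of $U$ and the earlier means. Let $\mathcal A=\sigma(U,d,(\bar Y_j-\bar Y_1)_{j\le d})$. Groups of size one give $\mathcal A=\mathcal G$, and batch-arm cells give $\mathcal A=\mathcal H$.

**Lemma 3.** *Suppose every $I_k$ is finite. Let $L_{\mathcal A}$ be the sum of the location scores of the group means. Let $G=\sum_jh_j(\bar Y_j)$ and $\dot G=\sum_jh_j'(\bar Y_j)$, where $h_j$ is a Lipschitz $C^1$ function determined by the arm and size of group $j$. On $\{d\ge1\}$, simultaneously for all bounded Lipschitz $C^1$ functions $\phi$,*

$$
E[L_{\mathcal A}\,\phi(G)\mid\mathcal A]=E[\dot G\,\phi'(G)\mid\mathcal A]. \tag{16}
$$

*For any $\mathcal A$-measurable $s>0$,*

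$$
d_W(G,s^2\mid\mathcal A)\le2E\big[|G-L_{\mathcal A}|\mid\mathcal A\big]+s^{-1}E\big[|\dot G-s^2|\mid\mathcal A\big].
$$

*Proof.* Fix the seed and a possible sequence of $d$ arms and group sizes. Let $p_j$ be the density of the mean for the $j$th arm and size. It has finite information, because convolution does not increase information. It is therefore bounded and has an integrable derivative.

The design produces this sequence exactly when $(\bar Y_1,\dots,\bar Y_d)$ lies in a set $F\subset\mathbb R^d$ that is invariant under common shifts. On that event the joint density is $1_F\prod_jp_j$.

Change variables to $x=\bar Y_1$ and $\Delta_j=\bar Y_j-\bar Y_1$. The indicator does not depend on $x$. So the conditional density of $\bar Y_1$ given $\mathcal A$ is

$$
p(x)\propto\prod_jp_j(x+\Delta_j).
$$

This density is absolutely continuous, with integrable derivative $p'=-L_{\mathcal A}p$. Also $dG/dx=\dot G$ is bounded. Integration by parts proves (16).

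For a 1-Lipschitz function $u$, the Stein equation $s^2\phi'(x)-x\phi(x)=u(x)-Eu(sZ)$ has a solution with $\|\phi\|_\infty\le2$ and $\|\phi'\|_\infty\le1/s$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, after rescaling). By (16),

$$
E[u(G)-u(sZ)\mid\mathcal A]=E\big[(s^2-\dot G)\phi'(G)+(L_{\mathcal A}-G)\phi(G)\mid\mathcal A\big].
$$

Take the supremum over $u$. ∎

**Lemma 4.** *Under Assumption 1, define $B,\beta,v$ by (4) with any numbers $J_k\ge\sigma_k^{-2}$ in place of $I_k$. On $\mathcal E$, also when it is enlarged as in (2),*

$$
|\eta^\top r|\le\frac1\epsilon,\qquad|\beta|(1+r_k)\le\frac Cn,\qquad\beta\,\eta^\top r\le\frac{v_0}{1+\epsilon},\qquad\frac cn\le v\le v_0\le\frac Cn .
$$

*Proof.* On the support of $\eta$ we have $\epsilon n\le M_k\le n$. This gives the first bound and $v_0\asymp1/n$. The remaining claims are immediate if $B=\infty$.

Otherwise,

$$
B=\sum_kJ_kr_k(N_k+M_k)\ge cn\sum_kr_k .
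$$

Since $|\eta^\top r|\le\min(1/\epsilon,\sum_kr_k)$, the second bound follows.

On the support of $\eta$ we have $r_k\le1/\epsilon$, that is, $r_k\le(1+r_k)/(1+\epsilon)$. By Cauchy–Schwarz,

$$
(\eta^\top r)^2\le v_0\sum_{k:\eta_k\ne0}\frac{N_kr_k}{\sigma_k^2}\le\frac{v_0B}{1+\epsilon}.
$$

This proves the third bound and gives $v\ge\epsilon v_0/(1+\epsilon)$. ∎

**Lemma 5.** *In Lemma 4, let the $J_k$ be finite. Suppose $\operatorname{Cov}_k(g_k,y)=1$, $\operatorname{Var}_kg_k\le J_k$ and $P_k|\bar g_k|^3\le\gamma$ for all $k$, where $\gamma\ge1$. Put*

$$
s^2=\sum_kN_kJ_k,\qquad v'=v-\beta^2\sum_kN_kr_k(J_k-\operatorname{Var}_kg_k).
$$

*Let $\mathcal A=\mathcal G$, or $\mathcal A=\mathcal H$ for a batch-mean design. Then*

$$
d_K\big(\eta^\top X+\beta D(g)-\tau,\ v'\mid\mathcal A\big)\le\frac C{\sqrt n}\big\{\gamma+d_W(S(g),s^2\mid\mathcal A)\big\}.
$$

*Proof.* The variable equals $\beta S(g)+R$, where $R=\eta^\top X-\tau-\beta S_*(rg)$ is conditionally independent of $S(g)$. The conditional variance of $R$ is

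$$
w^2=v_0-2\beta\eta^\top r+\beta^2\sum_kN_kr_k\operatorname{Var}_kg_k=v'-\beta^2s^2 .
$$

The conditional variance of $\beta S_*(rg)$ is at most $\beta\eta^\top r$. By the triangle inequality and Lemma 4, $w\ge\sqrt{v_0}-\sqrt{\beta\eta^\top r}\ge c/\sqrt n$.

The independent summands of $R$ have third absolute moments totaling at most $C\gamma/n^2$. By the Berry–Esseen theorem, replacing $R$ by $wZ$ costs at most $C\gamma/\sqrt n$ in Kolmogorov distance.

For each $x$, the function $u\mapsto\Phi((x-\beta u)/w)$ has Lipschitz constant at most $|\beta|/w\le C/\sqrt n$. Replacing $S(g)$ by an independent $N(0,s^2)$ variable thus costs at most $Cn^{-1/2}d_W(S(g),s^2\mid\mathcal A)$. ∎
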